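# Computational-Statistical Gaps for Learning Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian graphical model on $d$ variables with maximum degree $k$ in which every edge has constant strength. Exhaustive search recovers its graph from $O(k\log d)$ samples. Whether a polynomial-time algorithm can succeed with $\mathrm{poly}(k,\log d)$ samples is a well-known open problem, and earlier evidence of hardness stops at roughly $k^2$ samples.

We give a conditional negative answer: for every constant $C$, efficient algorithms need more than $(k\log d)^C$ samples. This holds even if the algorithm knows the joint law of all variables but one. The same instances are hard for improper sparse linear regression, although their covariance is known, has smallest eigenvalue $\Omega(1)$, and has an inverse supported on a planar graph of degree five.

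The reduction starts from planted label cover in which the planted pattern may depend on the hidden labels. We support this assumption with a low-degree lower bound that holds for every such dependence. When some edges may be weak, ordinary planted label cover suffices to show that even a single partial correlation is hard to estimate.

## 1 Introduction

Learning a Gaussian graphical model is one of the main applications of sparse linear regression with correlated covariates. Each variable is a sparse linear function of the others plus noise, and the supports of these functions form the graph.

**Model 1.1** (Gaussian graphical model). Let $\Theta\in\mathbb R^{d\times d}$ be positive definite. Its *graph* has an edge between $i\ne j$ whenever $\Theta_{ij}\neq0$. The *strength* of this edge is $|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$, the absolute partial correlation of the two variables. Let $\mathcal G(d,k,\kappa)$ be the class of distributions $N(0,\Theta^{-1})$ whose graph has maximum degree at most $k$ and whose edges all have strength at least $\kappa$. Given $n$ independent samples, the task is to output the graph.

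Misra, Vuffray and Lokhov [MVL20] showed that $O(k\log d/\kappa^2)$ samples suffice, whatever the condition number of $\Theta$. Their algorithm takes time $d^{O(k)}$. Polynomial-time methods with comparable guarantees require incoherence or conditioning assumptions [MB06, RWRY11], or structure such as walk-summability [KKMM20]. These works leave the following question open.

**Question 1.2.** *Can the graph of every model in $\mathcal G(d,k,\kappa)$ be recovered in polynomial time from $\mathrm{poly}(k,\log d,1/\kappa)$ samples?*

Buhai, Ding and Tiegel [BDT24] ask the corresponding question for regression. In their model one observes a matrix $X$ with independent $N(0,\Sigma)$ rows and a vector $y=Xx^*+\varepsilon$, where $x^*$ is $k$-sparse and $\varepsilon\sim N(0,I_n)$. An *improper* learner may output any vector $\hat x$. Its *prediction error* is $\frac1n\|X\hat x-Xx^*\|^2$.

**Known lower bounds and our approach.** Reductions from negative-spike sparse PCA indicate that about $k^2$ samples are necessary for improper regression [BDT24, KKMR24] and for graphical models [KKMR24]. Those instances become easy with $O(k^2\log d)$ samples, because pairwise correlations then expose the hidden support. They therefore cannot settle Question 1.2.

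We start from a problem that can be composed with itself.

**Model 1.3** (Planted label cover). A *layer* is specified by integers $k,q,M$ and a finite abelian group $\Gamma$, with $q\le k^{0.1}$ and $M\ge(k|\Gamma|)^{10}$. Put $T=\lceil k^{1.1}\rceil$. For each $v\in[T]$ and $j\in\{0,\dots,q-1\}$, an instance contains an index $a(v,j)\in[k]$ and a table $\pi_{v,j}:[M]\to\Gamma$.

- **Null distribution $\mathcal Q$.** All indices and table entries are uniform and independent.
- **Planted distribution $\mathcal P(u,s)$**, for *labels* $u\in[M]^k$ and *shifts* $s\in\Gamma^{T\times q}$. Draw an instance from $\mathcal Q$ and independent uniform $w_1,\dots,w_T\in\Gamma$. Then overwrite one entry of each table:
$$\pi_{v,j}(u_{a(v,j)}):=w_v+s_{v,j}.$$

When $s=0$, this is a random projection game with a planted satisfying assignment. Such games were proposed as hard instances in [CMMV17], with other parameters.

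We call an algorithm *efficient* if it runs in time $\exp((\log k)^{O(1)})$. Our instances have dimension $d=\exp((\log k)^{O(1)})$, so this includes all algorithms that run in time polynomial, or even quasi-polynomial, in $d$.

**Assumption 1.4.** Fix $L\in\mathbb N$. For each $k$, consider $L$ layers, each with at least $k$ labels, of total size $\exp((\log k)^{O(1)})$. Let $\omega$ be efficiently samplable and let $f$ be efficiently computable. Draw the labels $u^1,\dots,u^L$ of the layers uniformly and independently of $\omega$, and set
$$(s^1,\dots,s^L)=f(u^1,\dots,u^L,\omega).$$
Then every efficient algorithm that is given $\omega$ has advantage $o(1)$ in distinguishing $\prod_\ell\mathcal P(u^\ell,s^\ell)$ from the product of the null distributions.

The *plain assumption* is the special case $L=1$, $f=0$. The general form is its analogue under key-dependent messages, in the sense of [BRS02]. We introduce it here and do not know how to derive it from the plain assumption. In Appendix B we prove that it holds against all tests of degree $k^{0.1}$, for every $f$.

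**Results.** Our main theorem answers Question 1.2.

**Theorem 1.5** (Main result). *Suppose Assumption 1.4 holds. For every $C\in\mathbb N$ there is $d=\exp((\log k)^{O(1)})$ such that no efficient algorithm recovers the graph of every model in $\mathcal G(d,k+1,1/10)$ from $k^C$ samples with probability $2/3$.*

*This remains true for models with condition number $d^{O(1)}$, and when the algorithm is given the covariance of the first $d-1$ variables.*

Here $\log d=k^{o(1)}$. Thus $k^{1+o(1)}$ samples suffice statistically, while no polynomial in $k\log d$ suffices for efficient algorithms.

The same instances show that regression is hard under strong restrictions on the design.

**Theorem 1.6** (Improper regression). *Suppose Assumption 1.4 holds. Fix $C\in\mathbb N$ and let $n\le k^C$ tend to infinity. In some dimension $\exp((\log k)^{O(1)})$, no efficient improper learner achieves prediction error $0.01$ from $n$ samples with probability $\Omega(1)$ on all instances such that:*

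- *$x^*$ is a $0/1$ vector with $k$ ones, and the noise variance is $1$;*
- *$\Sigma$ is known to the learner and satisfies $\Sigma\succeq I/9$;*
- *the graph of $\Sigma^{-1}$ is planar and has maximum degree at most $5$.*

Label-dependent shifts are needed only to make all edges strong. Without that requirement, the plain assumption is enough.

**Theorem 1.7** (One partial correlation). *Suppose the plain assumption holds, and fix $C\in\mathbb N$. Consider Gaussian graphical models of maximum degree $k+2$ in a suitable dimension $\exp((\log k)^{O(1)})$. No efficient algorithm can use $k^C$ samples to decide, with probability $2/3$, whether two prescribed variables have partial correlation $0$ or $1/\sqrt2$.*

These theorems do not determine the exact sample complexity of efficient algorithms. In particular, they do not give a lower bound of $d^{\Omega(1)}$.

### 1.1 Relation to known algorithms and other hardness results

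The closest results are the quadratic lower bounds of [BDT24] and [KKMR24]. Our conclusions are stronger, but we rely on a different assumption. Gupte, Vafa and Vaikuntanathan [GVV24] obtain hardness from lattice problems for learners that must output a sparse vector.

Kelner, Koehler, Meka and Rohatgi [KKMR21] solve regression efficiently when the graph of $\Sigma^{-1}$ has small treewidth. For large treewidth they prove lower bounds against the preconditioned Lasso. Theorem 1.6 gives hardness against all efficient algorithms, already on planar graphs. Efficient algorithms are also known when $\Sigma$ has few outlying eigenvalues [KKMR23] and when the support is random [CMS25]. In our instances the support is planted together with the covariance.

Several of our tools have classical precedents. Recovering a value from points on a random line underlies instance hiding [BF90] and private information retrieval [CGKS98]. Composing a generator with itself is the usual way to increase its stretch. Replacing wire crossings by additions is a standard device for planar circuits [McC81].

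## 2 Technical overview

**Notation.** Asymptotics are for $k\to\infty$ with $C$ and $L$ fixed. For $u\in[M]^k$, let $\chi(u)\in\{0,1\}^{k\times M}$ be the $k$-sparse vector with ones at the positions $(a,u_a)$. We identify $[2^b]$ with $\{0,1\}^b$ and write $G^+$ for the pseudoinverse of $G$. As usual for problems with Gaussian inputs, algorithms may sample Gaussians and do real arithmetic.

**A long vector from a sparse one.** Take a layer with $\Gamma=\mathbb Z_Q^r$. Given bit strings $\rho_1,\dots,\rho_T\in\{0,1\}^r$, plant the shifts $s_{v,j}=j\rho_v$. The true labels then select the table entries
$$w_v,\quad w_v+\rho_v,\quad\dots,\quad w_v+r\rho_v.$$
Each entry by itself is uniform. However, finite differences express every function of $\rho_v$ as a *sum* of real functions of the individual entries. So there is a matrix $D$, computable from the tables, with $D\chi(u)=\chi(\rho)$.

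This matrix turns a $k$-sparse vector into a $k^{1.1}$-sparse vector of the same form. We can therefore use $\rho$ as the labels of a second layer and repeat. After $L$ layers we have a matrix $B$ and a $k$-sparse vector $x$ such that $Bx$ is an integer vector of our choice, of length $m\ge k^{1.1^L}$. The matrix is indistinguishable from one in which nothing was planted.

**From a matrix to a graph.** We compute $B^\top g$, for a Gaussian $g\in\mathbb R^m$, with a linear circuit in which every gate adds unit noise. The gate values form a graphical model of bounded degree. We then add one more variable: the noisy sum of the $k$ outputs selected by $x$. This variable is roughly a multiple of $\langle Bx,g\rangle$. If $Bx$ is random and $n\ll\sqrt m$, we expect it to look independent of everything else.

**Strong edges leak the support.** The main obstacle is that a strong edge forces each selected output to have its own noise, comparable to the noise of the last variable. Since the circuit is observed, the learner can compute this noise. Over $n$ samples, the last variable has the form
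$$y\approx\tau\,GBx+\Xi x+\varepsilon,$$
where $G$ and $\Xi$ are Gaussian matrices known to the learner and $\tau$ is a scale factor. The term $\Xi x$ is not negligible. On its own it would reveal $x$ to the Lasso. A reduction that does not know $x$ cannot simulate it directly.

We absorb this term into the planted vector. We draw $G$, $\Xi$ and a Gaussian vector $z$ first. We then choose the value of $Bx$ so that $\tau GBx+\Xi x\approx z$. The reduction can output $y=z+\varepsilon$ without knowing $x$. A change of measure shows that the result is statistically close to independent samples from a graphical model. This is the step at which the shifts depend on the labels of the first layer.

## 3 Graphical model reduction

Fix $C$, and choose $L$ with $1.1^L\ge3C$. Define
$$k_1=k,\qquad k_{\ell+1}=\lceil k_\ell^{1.1}\rceil,\qquad m=k_{L+1}.$$
For $n\le k^C$ we have $n,k\le m^{1/3}$.

Let $b_{L+1}=\lceil\log_2(2m^3+1)\rceil$. For $\ell=L,\dots,1$, define layer $\ell$ to have $k_\ell$ labels and parameters
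$$q_\ell=b_{\ell+1}+1,\qquad \Gamma_\ell=(\mathbb Z_{k_\ell^2})^{b_{\ell+1}},\qquad b_\ell=\lceil10\log_2(k_\ell|\Gamma_\ell|)\rceil,\qquad M_\ell=2^{b_\ell}.$$
Then $b_\ell=\Theta((\log k)^{L+2-\ell})$, so for large $k$ these are valid layers of quasi-polynomial total size. Put $N=kM_1$.

For $\sigma\in\{0,1\}^{b_{L+1}}$, let $\mathrm{val}(\sigma)$ be the integer with binary expansion $\sigma$, minus $m^3$. Let $\rho\in[-m^3,m^3]^m$ be an integer vector. To *plant $\rho$ with labels $u^1,\dots,u^L$*, define $u^{L+1}$ by $\mathrm{val}(u^{L+1}_v)=\rho_v$ and use the shifts
$$s^\ell_{v,j}=j\cdot u^{\ell+1}_v\in\Gamma_\ell .\tag{3.1}$$

The reduction uses two unconditional lemmas, proved in Sections 4 and 5.

**Lemma 3.1** (Linear decoding). *There are a positive integer $Z\le N$ and an efficient map from instances of the $L$ layers to matrices $B\in\mathbb R^{m\times N}$ such that:*

1. *The entries of $ZB$ are integers of absolute value at most $N$.*
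2. *If $\rho$ is planted with labels $u^1,\dots,u^L$, then $B\chi(u^1)=\rho$ with probability $1-o(1)$, uniformly in $\rho$ and the labels.*

**Lemma 3.2** (Planar network). *Let $N$ be large, $m\le N^{0.1}$, $Z\in[N]$ and $\tau_0\in[1/N,1]$. There is $\tau\in[\tau_0/3,\tau_0]$ with the following property. For every $B$ as in Lemma 3.1(1), one can efficiently construct a Gaussian vector in $\mathbb R^{N^4}$, with covariance $\Sigma_B$, as a linear function of two independent standard Gaussian vectors $\xi^{\rm out}$ and $\xi^{\rm mid}$, such that:*

1. *The entries of $\Sigma_B^{-1}$ are multiples of $1/2$, and its diagonal entries are at most $5$. Its graph is planar with maximum degree at most $5$. Moreover, $I/9\preceq\Sigma_B\preceq N^{O(1)}I$.*
2. *There are $N$ pairwise non-adjacent output coordinates. Each has degree $1$ and diagonal entry $1$ in $\Sigma_B^{-1}$.*
3. *The vector of outputs equals $\tau B^\top g+\eta+e$. The pair $(g,\eta)$ is a linear function of $\xi^{\rm out}$ that does not depend on $B$. The vectors $g\sim N(0,I_m)$ and $\eta\sim N(0,\nu I_N)$ are independent, with $\nu\le4/3$. Each $e_i$ has mean zero and variance at most $N^{-4}$.*

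Let $x^*$ be the indicator vector of $k$ outputs. Append a coordinate equal to their sum plus independent $N(0,1)$ noise. The precision matrix becomes
$$\begin{pmatrix}\Sigma_B^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}x^*\\-1\end{pmatrix}\begin{pmatrix}x^*\\-1\end{pmatrix}^{\!\top}.\tag{3.2}$$
Its non-zero entries have absolute value at least $1/2$, and its diagonal entries are at most $5$. Its maximum degree is $k+1$. Hence this model lies in $\mathcal G(d,k+1,1/10)$ for $d=N^4+1$, and its condition number is $d^{O(1)}$.

**The reduction.** Apply Lemma 3.2 with $\tau_0=1/m$. The side information $\omega$ consists of three independent parts:

- $n$ independent copies of $\xi^{\rm out}$;
- a vector $z\sim N(0,mI_n)$;
- a vector $\theta'\sim N(0,I_m)$.

The first part determines matrices $G\in\mathbb R^{n\times m}$ and $\Xi\in\mathbb R^{n\times N}$, whose rows are the copies of $g$ and $\eta$.

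We define the shift function $f$ as follows. With $x=\chi(u^1)$, set
$$\theta=G^+(z-\Xi x)+(I-G^+G)\theta'.\tag{3.3}$$
Let $\rho$ be the integer vector in $[-m^3,m^3]^m$ nearest to $\theta/\tau$. The function $f$ returns the shifts (3.1) that plant $\rho$.

Given $\omega$ and an instance of the $L$ layers, the reduction proceeds in three steps.

1. Compute $B$ and its network.
2. Run the network on the $n$ given copies of $\xi^{\rm out}$ and on fresh copies of $\xi^{\rm mid}$. Let $X$ be the matrix whose rows are the results.
3. Set $y=z+\varepsilon$ for a fresh $\varepsilon\sim N(0,I_n)$, and output $(\Sigma_B,X,y)$.

None of these steps uses the labels.

**Lemma 3.3.** *The output of the reduction has the following properties.*

1. *In the null case, conditionally on the instance, the rows of $X$ are independent $N(0,\Sigma_B)$ vectors, and $(z,y)$ is independent of $X$ and of the instance.*
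2. *In the planted case, let $x^*$ indicate the outputs selected by $x$. The joint law of the instance and $(x^*,X,y,z)$ is within total variation distance $o(1)$ of a law with two properties. First, conditionally on the instance and $x^*$, the rows of $(X,y)$ are independent samples from the model (3.2). Second, $\|Xx^*-z\|\to0$ in probability.*

*Proof.* A null instance is independent of $\omega$, which gives the first claim. For the second, we modify the planted experiment twice.

*First modification.* Draw a fresh $\theta''\sim N(0,I_m)$ and replace $z$ by $G\theta''+\Xi x$. Conditionally on the labels and the rest of $\omega$, this changes the law of $z$ from $N(0,mI_n)$ to $N(\Xi x,GG^\top)$. We have $n^2=o(m)$ and
$$\mathbb E\|\Xi x\|^2\le\tfrac43nk=o(m).$$
By Fact A.2, the modification costs $o(1)$ in total variation.

Almost surely $G$ has full row rank. Equation (3.3) now reads
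$$\theta=G^+G\,\theta''+(I-G^+G)\,\theta'.$$
Since $G^+G$ is an orthogonal projection, $\theta$ is standard Gaussian and independent of the labels and of all copies of $\xi^{\rm out}$. Also $G\theta=G\theta''$, so
$$z=G\theta+\Xi x.\tag{3.4}$$

The instance is generated from the labels, $\theta$ and fresh randomness. Thus the instance and $x^*$ are jointly independent of the noise fed into the network. Conditionally on them, the rows of $X$ are independent $N(0,\Sigma_B)$ vectors.

*Second modification.* With probability $1-o(1)$ we have $\|\theta\|_\infty\le m$, and Lemma 3.1 gives $Bx=\rho$. On this event $\|\theta/\tau\|_\infty\le3m^2\le m^3$, so $\|\tau\rho-\theta\|_\infty\le\tau/2$.

Let $E$ be the matrix whose rows are the copies of $e$. Lemma 3.2(3) and (3.4) give
$$Xx^*-z=(\tau GB+\Xi+E)x-z=G(\tau\rho-\theta)+Ex.$$
The matrix $G$ is independent of $\theta$. For any fixed $\theta$ with $\|\theta\|_\infty\le m$, the first term therefore has expected squared norm at most $nm\tau^2/4\le n/m$. The second term has expected squared norm at most $nk^2N^{-4}$. Hence $\|Xx^*-z\|\to0$ in probability.

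Finally, replace $y=z+\varepsilon$ by $y=Xx^*+\varepsilon$. By Fact A.1 this costs another $o(1)$, and the resulting law is as claimed. ∎

*Proof of Theorem 1.5.* Take $n=k^C$ and run the supposed algorithm on the output of the reduction. Answer "planted" if the last variable has a neighbor in the returned graph.

In the null case, the last variable is an independent $N(0,m+1)$ variable. This is a model in $\mathcal G(d,k+1,1/10)$ with condition number $d^{O(1)}$, so we answer "planted" with probability at most $1/3$. In the planted case, Lemma 3.3(2) shows that we do so with probability at least $2/3-o(1)$. This contradicts Assumption 1.4. ∎

*Proof of Theorem 1.6.* Run the learner on $(\Sigma_B,X,y)$ to obtain $\hat x$. Answer "planted" if $\|X\hat x-z\|^2\le n/4$. The distinguisher can evaluate this test because $z$ is part of $\omega$.

In the planted case, the input is $o(1)$-close to a regression instance with the stated properties. With probability $\Omega(1)$,
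$$\|X\hat x-z\|\le\|X\hat x-Xx^*\|+\|Xx^*-z\|\le0.1\sqrt n+o(1).$$

In the null case, condition on the learner's input and internal randomness. This fixes $X\hat x$, while $z$ is Gaussian with covariance $\frac m{m+1}I_n$. By Fact A.3, the test passes with probability at most $8/n=o(1)$. This again contradicts Assumption 1.4. ∎

*Proof of Theorem 1.7.* Apply Lemma 3.2 with $\tau_0=1$. Add an independent standard Gaussian variable $X_0$. Let the last variable be
$$Y=X_0+\frac1m\,(\text{sum of the $k$ selected outputs})+N(0,1).$$
This model has maximum degree $k+2$. Its precision matrix has $\Theta_{00}=2$, $\Theta_{YY}=1$ and $\Theta_{0Y}=-1$. Thus $X_0$ and $Y$ have partial correlation $1/\sqrt2$.

Modify the reduction in three ways.

- Add the vector $h\sim N(0,I_n)$ of samples of $X_0$ to $\omega$ and to the output.
- Replace $\Xi x$ by $h$ in (3.3).
- Obtain $\rho$ by rounding $m\theta/\tau$.

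The proof of Lemma 3.3 applies with $z=G\theta+h$. The error term becomes
$$h+\tfrac1mXx^*-z=G\left(\tfrac\tau m\rho-\theta\right)+\tfrac1m(\Xi+E)x,$$
whose norm tends to zero in probability. So planted instances give the model above, up to $o(1)$ in total variation. Null instances give a model in which $Y$ is isolated.

It remains to show that the plain assumption makes these two cases indistinguishable. Now $\rho$ depends only on $\omega$. Hence $s^\ell$ depends only on $u^{\ell+1}$ for $\ell<L$, and $s^L$ depends only on $\omega$.

Let $\mathcal H_\ell$ be the experiment in which the first $\ell$ layers are null and the others are planted. Suppose we are given a plain challenge for layer $\ell$. Sample $\omega$ and $u^{\ell+1},\dots,u^L$. Generate the earlier layers as null and the later layers as planted. Then add $s^\ell_{v,j}$ to *every* entry of the challenge table $\pi_{v,j}$.

This last operation preserves $\mathcal Q$ and maps $\mathcal P(u,0)$ to $\mathcal P(u,s^\ell)$. We have therefore produced $\mathcal H_\ell$ or $\mathcal H_{\ell-1}$, according to the challenge. Since $L$ is constant, $\mathcal H_0$ and $\mathcal H_L$ are indistinguishable. ∎

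## 4 Linear decoding of the planted labels

We first express the indicator of a direction as a sum of functions of the points on a line.

**Lemma 4.1.** *For $w\in\mathbb Z^r$ and $I\subseteq[r]$, write $w^I=\prod_{i\in I}w_i$. Identify $\sigma\in\{0,1\}^r$ with its support, and for $0\le j\le r$ define*
$$h_{j,\sigma}(w)=(-1)^{|\sigma|+j}\sum_{I\supseteq\sigma}\binom{|I|}{j}\frac{w^I}{|I|!}.$$
*Then for all $w\in\mathbb Z^r$ and $\rho\in\{0,1\}^r$,*
$$\sum_{j=0}^rh_{j,\sigma}(w+j\rho)=\mathbf 1[\rho=\sigma].$$
*Moreover, $r!\,h_{j,\sigma}(w)$ is an integer, and $|h_{j,\sigma}(w)|\le Q^r$ for $w\in\{0,\dots,Q-1\}^r$.*

*Proof.* As a polynomial in $j$, the expression $(w+j\rho)^I$ has degree at most $|I|$. Its coefficient of $j^{|I|}$ is $\rho^I$. Taking the finite difference of order $|I|$ gives
$$\sum_j(-1)^{|I|-j}\binom{|I|}j(w+j\rho)^I=|I|!\,\rho^I.$$
Consequently,
$$\sum_jh_{j,\sigma}(w+j\rho)=\sum_{I\supseteq\sigma}(-1)^{|I|-|\sigma|}\rho^I=\prod_{i\in\sigma}\rho_i\prod_{i\notin\sigma}(1-\rho_i)=\mathbf 1[\rho=\sigma].$$
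Integrality is immediate. For the bound, use $\binom{|I|}j\le|I|!$ and $\sum_I(Q-1)^{|I|}=Q^r$. ∎

*Proof of Lemma 3.1.* Fix a layer $\ell$, and write $r=b_{\ell+1}$ and $Q=k_\ell^2$. Represent the elements of $\Gamma_\ell$ by vectors in $\{0,\dots,Q-1\}^r$. Define a matrix $D_\ell$, with rows indexed by $[k_{\ell+1}]\times\{0,1\}^r$ and columns by $[k_\ell]\times[M_\ell]$, by
$$D_\ell[(v,\sigma),(a,\alpha)]=\sum_{j:\,a(v,j)=a}h_{j,\sigma}(\pi_{v,j}(\alpha)).$$
Let $V$ be the matrix with $(Vp)_v=\sum_\sigma\mathrm{val}(\sigma)\,p_{v,\sigma}$. Set
$$B=VD_L\cdots D_1,\qquad Z=\prod_{\ell=1}^Lb_{\ell+1}!\,.$$

*Size of the entries.* The entries of $r!\,D_\ell$ are integers of absolute value at most $(r+1)!\,Q^r\le|\Gamma_\ell|^2$. So $ZB$ is integral, with entries bounded by
$$4m^3\prod_{\ell=1}^L|\Gamma_\ell|^2\prod_{\ell=2}^{L+1}k_\ell2^{b_\ell}.$$
Here $|\Gamma_1|\le N^{0.1}$, and every other factor is $N^{o(1)}$. The product is thus at most $N$ for large $k$. Likewise $Z\le\prod_\ell|\Gamma_\ell|\le N$.

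*Decoding.* Consider a planted layer. Except with probability $k_{\ell+1}r^2/Q=o(1)$, every coordinate of every $w_v$ is less than $Q-r$. In that case no reduction modulo $Q$ occurs in $w_v+ju_v^{\ell+1}$, and Lemma 4.1 gives
$$(D_\ell\,\chi(u^\ell))_{v,\sigma}=\sum_{j=0}^rh_{j,\sigma}(w_v+ju^{\ell+1}_v)=\mathbf 1[u_v^{\ell+1}=\sigma].$$
So with probability $1-o(1)$ we have $D_\ell\chi(u^\ell)=\chi(u^{\ell+1})$ for all $\ell$. Then $B\chi(u^1)=V\chi(u^{L+1})=\rho$. ∎

## 5 Planar networks for linear maps

*Proof of Lemma 3.2.* Arrange $m$ input registers and $N$ output registers in a line. Each starts with an independent standard Gaussian variable. A *step* replaces the content $R_i$ of one register by
$$cR_i+\xi\quad\left(c\in\{1,-1,2,\tfrac12\}\right)\qquad\text{or}\qquad R_i\pm R_{i'}+\xi\quad(|i-i'|=1),$$
where $\xi$ is a fresh standard Gaussian. Every step of the second kind is followed at once by the step $R_{i'}\leftarrow R_{i'}+\xi$. The Gaussian vector consists of all values ever held by the registers.

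*The precision matrix.* Let $W$ be the matrix of coefficients with which each variable depends on its parents. The precision matrix is $(I-W)^\top(I-W)$.

Each variable has at most two parents. It has either at most one child, or two children with coefficients $\pm1$. It shares a child with at most one other variable. So the degree is at most $5$, the entries are multiples of $1/2$, and the diagonal entries are at most $5$. The absolute row and column sums of $W$ are at most $2$. Hence $\|I-W\|\le3$ and $\Sigma_B\succeq I/9$.

To see planarity, draw the successive values of each register upward along its own vertical line. Every edge joins consecutive points on one line or points on adjacent lines. In the strip between two lines, each new edge has both endpoints at least as high as those of earlier edges. So no edges cross.

*The program.* The program has three phases.

1. Double each input register $t$ times. The input registers now hold $\gamma_tg$, where $g\sim N(0,I_m)$ and $\gamma_t^2=1+4+\dots+4^t$.
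2. Compute the product of $(ZB)^\top$ with the inputs, storing it in the output registers.
3. Halve each output register $t'=\lceil6\log_2N\rceil$ times.

The outputs are the final values of the output registers, which gives property (2). Let $\xi^{\rm out}$ consist of the initial values of the input registers and the noise of phases 1 and 3. Let $\xi^{\rm mid}$ consist of the remaining Gaussians.

We describe phase 2 by its action without noise. Four steps exchange two adjacent registers:
$$(a,b)\to(a+b,b)\to(a+b,-a)\to(b,-a)\to(b,a).$$
We can thus add one register to any other, or subtract it, in $O(N)$ steps. To do so, bring the two together, perform the operation, and undo the exchanges.

For each output we use Horner's rule on the $p=\lfloor\log_2N\rfloor+1$ bits of the coefficients. In each of $p$ rounds we double the output and then add or subtract the appropriate inputs. Phase 2 takes $O(N^2m\log N)\le N^3$ steps. We pad with independent standard Gaussians to reach dimension $N^4$.

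*The noise.* Any contiguous part of one exchange has $\ell_\infty$ operator norm at most $2$. So an initial or final part of one long-range addition has norm at most $4$, and any contiguous part has norm at most $8$. A run of complete doublings and additions has norm at most $2^p(m+1)$. Therefore every contiguous part of phase 2 has norm at most $16\cdot2^p(m+1)\le N^2$.

At the end of phase 2, output register $i$ thus holds $Z\gamma_t(B^\top g)_i$ plus a function of $\xi^{\rm mid}$ with variance at most $(N^3+N)N^4\le N^8$. Phase 3 multiplies both terms by $2^{-t'}\le N^{-6}$. It also adds independent noise $\eta_i$ of variance $\nu=\sum_{j<t'}4^{-j}\le4/3$. This proves (3) with $\tau=2^{-t'}Z\gamma_t$.

For $t=0$ we have $\tau\le N^{-5}$, and $2\le\gamma_{t+1}/\gamma_t<3$ for all $t$. So some $t=O(\log N)$ gives $\tau\in[\tau_0/3,\tau_0]$. This choice does not depend on $B$.

Finally, each variable is a combination of at most $N^4$ standard Gaussians with coefficients bounded by $2^tN^2$. Hence $\Sigma_B\preceq N^{O(1)}I$. ∎

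## Appendix A: Gaussian bounds

**Fact A.1.** $d_{\rm TV}(N(a,I),N(b,I))\le\|a-b\|/2$.

This follows from Pinsker's inequality.

**Fact A.2.** *Let $G\in\mathbb R^{n\times m}$ have independent standard Gaussian entries, with $n^2=o(m)$. Let $\mu$ be a random vector with $\mathbb E\|\mu\|^2=o(m)$. Then*
$$\mathbb E\,d_{\rm TV}\big(N(\mu,GG^\top),N(0,mI_n)\big)=o(1).$$

*Proof.* Put $\Delta=GG^\top/m-I$. Then $\mathbb E\|\Delta\|_F^2=n(n+1)/m=o(1)$. When $\|\Delta\|\le1/2$, twice the KL divergence between the two Gaussians is
$$\frac{\|\mu\|^2}m+\operatorname{tr}\Delta-\log\det(I+\Delta)\le\frac{\|\mu\|^2}m+\|\Delta\|_F^2.$$
This tends to zero in probability. Pinsker's inequality finishes the proof. ∎

**Fact A.3.** *If $z\sim N(\mu,\sigma^2I_n)$ with $\sigma^2\ge1/2$, then $\Pr[\|z-c\|^2\le n/4]\le8/n$ for every $c\in\mathbb R^n$.*

*Proof.* By Anderson's inequality the probability is largest at $c=\mu$. There it is at most $\Pr[\chi_n^2\le n/2]$, which is at most $8/n$ by Chebyshev's inequality. ∎

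## Appendix B: Low-degree lower bound for planted label cover

### B.1 Low-degree framework

Fix the indices $a(v,j)$ of all layers. A function of the tables has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ table entries. It may depend arbitrarily on the indices and on $\omega$.

The low-degree method [Hop18] compares the planted mean of such a function with its standard deviation under the null. A vanishing ratio at degree $D$ is taken as evidence against algorithms running in time $\exp(\tilde\Omega(D))$. This inference is a heuristic and is not valid for all distributions [HW21]. Assumption 1.4 concerns only quasi-polynomial time, while the bound below reaches degree $k^{0.1}$.

### B.2 Lower bound for arbitrary shifts

**Theorem B.1.** *In the setting of Assumption 1.4, the following holds with probability $1-O(1/k)$ over the indices. For every value of $\omega$, every function $f$, and every function $F$ of degree at most $k^{0.1}$ with mean zero under the null,*
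$$|\mathbb E_{\rm planted}F|\le O(k^{-4})\sqrt{\mathbb E_{\rm null}F^2}.$$

For a subset $S\subseteq[k]$ in one layer, define
$$\deg_S(v)=|\{j:a(v,j)\in S\}|,\qquad \operatorname{exc}(S)=\sum_{v\in[T]}\max(\deg_S(v)-1,0).$$

**Lemma B.2.** *In a layer with $k$ labels, with probability $1-O(1/k)$, every $S$ with $|S|\le k^{0.1}$ satisfies $\operatorname{exc}(S)\le4|S|$.*

*Proof.* Fix a nonempty $S$ and put $p=|S|/k$, so that $qp\le k^{-0.8}$. The variables $\deg_S(v)$ are independent with law $\mathrm{Bin}(q,p)$. For $\lambda=\sqrt k$ we have $qp\lambda\le1$, and hence
$$\mathbb E\,\lambda^{\operatorname{exc}(S)}\le\Big(1+\sum_{j\ge2}\frac{(qp)^j\lambda^{j-1}}{j!}\Big)^T\le\exp\big(T(qp)^2\lambda\big)\le e^2.$$
Markov's inequality gives $\Pr[\operatorname{exc}(S)\ge4|S|]\le e^2k^{-2|S|}$. There are at most $k^i$ sets of size $i$, so a union bound completes the proof. ∎

*Proof of Theorem B.1.* Condition on the event of Lemma B.2 in all $L$ layers. The tables range over a finite abelian group, whose characters form an orthonormal basis under the null. The function $F$ lies in the span of the characters that are non-trivial on at least one and at most $k^{0.1}$ entries. By Cauchy–Schwarz, it suffices to bound $\sum_\psi|\mathbb E_{\rm planted}\psi|^2$ over these characters $\psi$.

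Condition on all labels, which also fixes the shifts. The conditional mean of $\psi$ vanishes unless two conditions hold:

1. Every entry on which $\psi$ is non-trivial is an overwritten entry.
2. For each layer and each $v$, the components of $\psi$ in the tables $\pi_{v,0},\dots,\pi_{v,q-1}$ multiply to the trivial character.

The first condition comes from averaging over the entries that were not overwritten, and the second from averaging over $w_v$. When both hold, the conditional mean has modulus one. The shifts affect only its phase.

Suppose $\psi$ has non-zero mean. Let $S_\ell\subseteq[k_\ell]$ be the set of indices $a(v,j)$ of the tables in layer $\ell$ on which $\psi$ is non-trivial. The first condition prescribes the labels on each $S_\ell$. Therefore
$$|\mathbb E_{\rm planted}\psi|\le\prod_\ell M_\ell^{-|S_\ell|}.$$

Given the sets $S_\ell$, there are $\prod_\ell M_\ell^{|S_\ell|}$ choices of the prescribed labels. By the second condition, there are at most $\prod_\ell|\Gamma_\ell|^{\operatorname{exc}(S_\ell)}$ choices of the components. Each $S_\ell$ has size at most $k^{0.1}\le k_\ell^{0.1}$, and at least one is nonempty. Lemma B.2 and the bound $M_\ell\ge(k_\ell|\Gamma_\ell|)^{10}$ now give
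$$\sum_\psi|\mathbb E_{\rm planted}\psi|^2\le\prod_{\ell=1}^L\Big(1+\frac{|\Gamma_\ell|^4}{M_\ell}\Big)^{k_\ell}-1\le\exp(Lk^{-9})-1=O(k^{-9}).$$
Taking square roots proves the theorem. ∎
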